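\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\vc}{\mathrm{vc}}
\newcommand{\mc}{\mathrm{mc}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\ord}{ord}

\title{The Tractable Classes of Cooperative Games Defined by Local Interactions: Core and Total Balancedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify cooperative games built from local interactions by the complexity of their stability problems. Fix any family of rational-valued games, and consider nonnegative weighted sums of its members, each placed on distinct players and given by its table. We prove that each of four problems is either polynomial or coNP-complete on this class: nonemptiness of the core, membership in the core, membership of the Shapley value in the core, and total balancedness. Nonemptiness is hard if some unbalanced game of the class becomes balanced when a balanced game of the class is added, and it is polynomial otherwise. Unless $\mathrm P=\mathrm{NP}$, core membership is polynomial only if all games are convex or all cores have at most one point. The singleton core of the trust game is thus an instance of the only alternative to convexity. As an application, we determine the complexity of core nonemptiness for weighted sums of trust games under every anonymous external aggregation operator.
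\end{abstract}

\section{Introduction}

We study cooperative games whose characteristic function is a sum of local terms. A family $\Gamma$ of games lists the permitted kinds of interaction. A \emph{$\Gamma$-game} places nonnegatively weighted copies of these games on groups of distinct players and adds them up. Induced subgraph games, hypergraph games and multi-issue games have this form. So does the trust game~\cite{BKG}, where each vertex of a directed network plays a local game with its in-neighbors.

For induced subgraph games the core is tractable when the weights are nonnegative, which makes the game convex, and it is intractable when both signs occur~\cite{DP}. The trust game need not be convex, yet Ryz\'ak and Kroupa~\cite{RK} showed that its core is a single explicit point and that it is totally balanced. They asked which other aggregation rules retain its good properties. Behind this lies a general question: which local interactions make stability tractable?

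We answer this question for every fixed family $\Gamma$, finite or infinite, with the local games given by rational tables. First, core nonemptiness is coNP-complete if there are $\Gamma$-games $v,v'$ such that $v$ and $v+v'$ have nonempty cores and $v'$ does not. In every other case it is polynomial. The same criterion, applied to the Shapley value, settles the complexity of deciding whether that value lies in the core.

Second, core membership is coNP-complete unless all games are convex or no core has two points. In the latter case membership is as hard as nonemptiness, and one formula gives the only possible core allocation throughout the class: either $v(N)-v(N\setminus\{i\})$, as in the trust game, or $v(\{i\})$. For finite $\Gamma$, the criteria for nonemptiness and membership are decidable.

Third, total balancedness is coNP-complete unless it is equivalent to additivity or to certain linear conditions on coalitions of bounded size and their complements. In these two cases it is polynomial.

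Finally, we make the nonemptiness criterion explicit for weighted sums of trust games in which the minimum is replaced by any function of the multiset of outside evaluations. We also show that, for such sums, multiplying the external term of the trust game by any rational constant in $(0,1)$ makes core membership coNP-complete.

\paragraph{Related work}
Deng and Papadimitriou~\cite{DP} treated two-player interactions. Hardness results for the core of more general sums are due to Conitzer and Sandholm~\cite{CS}, Ieong and Shoham~\cite{IS}, and Li and Conitzer~\cite{LC}, and upper bounds to Greco et al.~\cite{GMPS}. Recently, Grabisch and Tiwary~\cite{GT} found compact formulations for the cores of $k$-additive $(k-1)$-monotone games, and a complexity threshold for recognizing higher-order monotonicity. Deng et al.~\cite{DINZ} studied total balancedness of several combinatorial games, and Kroupa and Studen\'y~\cite{KS} described the facets of the totally balanced cone. These complexity results concern particular classes. We know of no earlier classification that covers all families.

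Our theorems follow the pattern of Schaefer's dichotomy~\cite{Sch} and its valued versions~\cite{Cre,CCJK,TZ}. From that area we borrow the reduction from maximum cut to a non-submodular function~\cite{Cre,CCJK}, the replacement of a variable by a block of variables~\cite{BG}, and the idea of passing to a minimal structure before building gadgets~\cite{TZ}. Those dichotomies do not apply directly, for two reasons. They concern minimization over assignments, whereas nonemptiness also quantifies over allocations, and total balancedness over subgames. They also allow a variable to be repeated within a term. Allowing this here would eliminate every class with singleton cores, except those whose balanced games are all additive.

Section~\ref{sec:model} defines the model and proves a dichotomy for nonnegativity of set functions. Sections~\ref{sec:shapley} and~\ref{sec:core} treat the Shapley value and the core. Section~\ref{sec:tb} deals with total balancedness, Section~\ref{sec:trust} returns to trust games, and Section~\ref{sec:conclusion} lists open questions.

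\section{Sums of Local Games}\label{sec:model}

A \emph{game} on a finite set $N\subset\mathbb N$ is a function $v:2^N\to\mathbb Q$ with $v(\emptyset)=0$. We identify a vector $x\in\mathbb R^N$ with the additive function $x(T)=\sum_{i\in T}x_i$ and call it \emph{efficient} if $x(N)=v(N)$. The \emph{core} consists of the efficient vectors with $x\ge v$. A game is \emph{balanced} if its core is nonempty, \emph{totally balanced} if all its subgames are balanced, and \emph{convex} if it is supermodular. We write $T+i$ and $T-i$ for adding and removing a player, and call $|N\setminus T|$ the \emph{co-size} of $T$. The unanimity game $u_R$ equals $1$ on supersets of $R$ and $0$ elsewhere.

\begin{definition}[$\Gamma$-game]
A \emph{copy} in $N$ of a set function $f$ on $K$ is a function $T\mapsto f(e^{-1}(T))$, where $e:K\to N$ is injective. A \emph{cone} is a nonempty set of rational set functions closed under copies and nonnegative rational combinations. For a family $\Gamma$ of games, $\cC=\cC(\Gamma)$ is the smallest cone containing $\Gamma$. Its members are the \emph{$\Gamma$-games}.
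\end{definition}

When $e$ is an inclusion, the copy just adds null players. We do this freely, so $f(T)$ means $f(T\cap K)$.

The family $\Gamma$ is fixed. An input lists the players and the terms of the sum, each with its weight in binary, its table and its injection. The tables are promised to come from $\Gamma$. Each hardness proof below uses only finitely many of them. The unanimity decomposition of an input can be computed term by term. Hence we can test additivity and compute the Shapley value in polynomial time.

We use three standard facts. The core of a convex game contains its marginal vectors and its Shapley value~\cite{Sh71}. Submodular functions can be minimized in polynomial time~\cite{GLS}. For a graph $(Y,E)$ with vertex cover number $\vc$ and maximum cut size $\mc$, and an integer $0\le r\le|E|$, the questions $\vc\ge r$ and $\mc\le r$ are coNP-hard~\cite{GJ}. In our reductions, $Y$ is always a set of new players.

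\begin{lemma}[Symmetrization]\label{lem:sym}
Let a cone $\cD$ have a nonzero nonnegative member. Let $a$ be the least size, and $b$ the least co-size, of a set on which some nonnegative member is positive. There is $m\ge2(a+b)$ such that, for every $X$ with $|X|\ge m$, the cone contains a symmetric function $G_X\ge0$ on $X$, determined by $|X|$, with
\begin{equation}\label{eq:G}
G_X(T)>0\iff |T\cap X|\ge a\ \text{ and }\ |X\setminus T|\ge b.
\end{equation}
\end{lemma}

\begin{proof}
A sum of two members gives a function $g\ge0$, say on $k$ players, that attains both minima. Put $m=4k$ and let $G_X$ be the sum of all copies of $g$ in $X$. The forward implication holds by the definition of $a$ and $b$.

Conversely, let $T\subseteq X$ satisfy the right-hand side. If $|X\setminus T|\ge k$, map a positive set of size $a$ into $T$ and the other players into $X\setminus T$. Otherwise $|T|\ge k$, and we do the same with a positive set of co-size $b$.
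\end{proof}

We call $T\subseteq N$ \emph{central} if it has size at least $a$ and co-size at least $b$, and \emph{peripheral} otherwise. For a fixed cone there are polynomially many peripheral sets, and every nonnegative member vanishes on them.

\begin{lemma}[Isolating a coalition]\label{lem:pin}
Let $a,b\ge1$ and $m\ge2(a+b)$, and let functions $G_X\ge0$ satisfy~\eqref{eq:G} for $|X|\ge m$. For a partition $N=A\cup B$ with $|A|,|B|\ge m$, put
\[
I_A=\sum_{A'\subseteq A,\ |A'|<a}G_{B\cup A'}+\sum_{B'\subseteq B,\ |B'|<b}G_{A\cup B'}.
\]
A central set $T$ has $I_A(T)=0$ if and only if $T=A$, or $a=b$ and $T=B$.
\end{lemma}

\begin{proof}
The listed sets are zeros by~\eqref{eq:G}. Let $T$ be a central zero. Since $G_B(T)=0$, we have $|T\cap B|<a$ or $|B\setminus T|<b$. If $0<|T\cap B|<a$, a set $A'\subseteq T\cap A$ of size $a-|T\cap B|$ gives a positive term. Hence $T\subseteq A$ or $|B\setminus T|<b$. The complementary argument shows that $T\supseteq A$ or $|T\cap A|<a$.

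As $T$ is central, either $T=A$, or both $|T\cap A|<a$ and $|B\setminus T|<b$. In the second case choose $A'\subseteq A\setminus T$ of size $a-1$. From $G_{B\cup A'}(T)=0$ we get $|B\setminus T|\le b-a$. Likewise $|T\cap A|\le a-b$. Thus $a=b$ and $T=B$.
\end{proof}

A \emph{slack function} is a set function that vanishes on $\emptyset$ and on its whole player set. The main example is $x-v$ for an efficient $x$. A cone of slack functions has $a,b\ge1$ whenever these numbers are defined. We call a slack function $h$ \emph{feasible} if $h+x\ge0$ for some $x$ with $x(N)=0$. So $x-v$ is feasible exactly when $v$ is balanced.

When $a=b=1$, distinctness of players is no restriction. A \emph{merged copy} is defined like a copy, but with an arbitrary map $e$.

\begin{lemma}[Merging players]\label{lem:merge}
Let $\cD$ be a cone of slack functions with $a=b=1$. Let $J$ be a nonnegative combination of merged copies from a fixed finite subset of $\cD$. In polynomial time one can construct $\widetilde J\in\cD$ that is nonnegative exactly when $J$ is, and feasible exactly when $J$ is.
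\end{lemma}

\begin{proof}
Replace each of the $n$ players by a block whose size is a large constant. Replace each merged copy by a copy that sends its arguments to distinct members of the corresponding blocks. Let $C$ be the sum of the largest absolute values of the weighted terms. For each block $X$, add a multiple of $G_X$ whose positive values exceed $(n+1)C$. The result $\widetilde J$ agrees with $J$ on unions of blocks and exceeds $nC$ elsewhere. This proves the first claim.

If $J+x\ge0$ and $x(N)=0$, the sets $\{i\}$ and $N-i$ give $|x_i|\le C$. Giving $x_i$ to one member of block $i$ shows that $\widetilde J$ is feasible. For the converse, sum the vector over each block.
\end{proof}

Let $\chi_{st}(T)$ equal $1$ if $T$ contains exactly one of $s,t$, and $0$ otherwise. In the next proof, the name of a player also denotes the indicator that the player lies in $T$.

\begin{lemma}[Cut gadget]\label{lem:cut}
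Let $\cD$ be a cone of slack functions with $a=b=1$ and a non-submodular member. Nonnegative combinations of merged copies include $\chi_{st}$ and a function $q_{yz}\ge0$ on $\{s,t,y,z\}$ such that
\[
q_{yz}=\alpha-\delta\chi_{yz}\quad\text{when }T\cap\{s,t\}=\{s\},\qquad \delta>0.
\]
If $\cD$ contains all additive slack functions, we may also require $q_{yz}=\alpha'-\delta'\chi_{yz}$ when $T\cap\{s,t\}=\{t\}$, for some $\alpha',\delta'\in\mathbb Q$.
\end{lemma}

\begin{proof}
Take $|X|$ even and merge one half of $X$ into $s$ and the other into $t$. This turns $G_X$ into a positive multiple of $\chi_{st}$.

Choose $f\in\cD$ with $f(R+i)+f(R+j)<f(R)+f(R+i+j)$. Map $i$ to $y$, $j$ to $z$, $R$ to $s$ and the rest to $t$. Add the same function with $y,z$ exchanged. In the two cases of the statement, the sum has the forms
\[
\alpha+\beta(y+z)-\delta\chi_{yz}\qquad\text{and}\qquad\alpha'+\beta'(y+z)-\delta'\chi_{yz},
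\]
with $\delta>0$. Adding $\mu(\chi_{ys}+\chi_{zs})+\nu(\chi_{yt}+\chi_{zt})$ raises $\beta$ and lowers $\beta'$ by $\nu-\mu$. Take $\nu-\mu=-\beta$, with both numbers so large that the result is nonnegative. If additive functions are available, first add a multiple of $y+z-s-t$ to obtain $\beta'=-\beta$.
\end{proof}

We can now prove the result that underlies the next two sections. A \emph{repair pair} in $\cD$ consists of $g,h\in\cD$ with $g\ge0$, $g+h\ge0$ and $h\not\ge0$.

\begin{theorem}[Nonnegativity]\label{thm:nn}
Let $\cD$ be a cone of slack functions.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $\cD$ has no repair pair. Then either all nonnegative members are zero, or a member is nonnegative exactly when it vanishes on the peripheral sets.
\item Suppose that $\cD$ has a repair pair and a non-submodular member. Then nonnegativity is coNP-hard for nonnegative combinations of copies from some finite subset of $\cD$.
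\end{enumerate}
\end{theorem}

\begin{proof}
For (i), suppose that $a,b$ are defined and that $h$ vanishes on the peripheral sets. This remains true when null players are added, so assume $|N|\ge m$. Then $LG_N+h\ge0$ for large $L$. As there is no repair pair, $h\ge0$.

For (ii), let $g,h$ be a repair pair. Then $g\ne0$, so $a$ and $b$ are defined. The function $h=(g+h)-g$ vanishes on the peripheral sets.

\emph{Case 1: $\max(a,b)\ge2$.}
Complementing the arguments of all functions exchanges $a$ and $b$, so assume $a\ge2$. After adding null players, we have a partition $N=A\cup B$ with $h(A)<0$ and $|A|,|B|\ge m$. Fix $A'\subseteq A$ of size $a-2$ and $B'\subseteq B$ of size $b-1$. For a graph $(Y,E)$ and $\lambda\ge0$, put
\[
J=\lambda h+\sum_{y\in Y}G_{A\cup B'\cup\{y\}}+L\Big(I_A+\sum_{yz\in E}G_{B\cup A'\cup\{y,z\}}\Big).
\]
Let $L$ be a large constant multiple of $\lambda$. Then $J(T)<0$ requires $T\cap N$ to be central and the bracket to vanish, so Lemma~\ref{lem:pin} applies.

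If $T\cap N=A$, the bracket vanishes exactly when $Y\setminus T$ is a vertex cover. The middle sum is $\beta_A|Y\setminus T|$ for a constant $\beta_A>0$. If $a=b$ and $T\cap N=B$, the same holds with $Y\cap T$ and a constant $\beta_B>0$. Let $c=-h(A)/\beta_A$, or the maximum of this number and $-h(B)/\beta_B$ if $a=b$. Then $c>0$, and $J\ge0$ exactly when $\vc\ge\lambda c$. Take $\lambda=r/c$.

\emph{Case 2: $a=b=1$.}
By Lemma~\ref{lem:merge} we may use merged copies. Merge and scale $h$ into a function on $\{s,t\}$ with $h(\{s\})=-1$. Suppose first that $h(\{t\})\ge0$. With $q_{yz}$ from Lemma~\ref{lem:cut}, put
\[
J=(\alpha|E|-\delta r)\,h+\sum_{yz\in E}q_{yz}.
\]
The first coefficient is nonnegative, since $q_{yz}\ge0$ gives $\alpha\ge\delta$. Only sets containing $s$ but not $t$ can be negative, and the minimum over them is $\delta(r-\mc)$. Hence $J\ge0$ exactly when $\mc\le r$.

If $h(\{t\})<0$, symmetrizing $h$ makes $-\chi_{st}$ available. Use the same construction with $h=-\chi_{st}$ and $q_{yz}=\chi_{ys}+\chi_{zs}+\chi_{yt}+\chi_{zt}-\chi_{yz}$. Now $J$ is symmetric in $s$ and $t$, and the conclusion is the same.
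\end{proof}

\section{Shapley Value}\label{sec:shapley}

The Shapley value $\phi(v)$ of a $\Gamma$-game is easy to compute. We ask when it is also easy to check that no coalition objects to it. Call $v$ \emph{Shapley-stable} if $\phi(v)$ lies in its core.

\begin{theorem}[Stability of the Shapley value]\label{thm:shapley}
Recognizing Shapley-stable $\Gamma$-games is coNP-complete if there are $v,v'\in\cC$ such that $v$ and $v+v'$ are Shapley-stable and $v'$ is not. Otherwise it is polynomial.
\end{theorem}

\begin{proof}
A blocking coalition certifies a negative answer. The Shapley value is linear and efficient, and it commutes with copies. So $\{\phi(v)-v:v\in\cC\}$ is a cone of slack functions. The stated condition says that it has a repair pair. In that case $v'$ is not convex, so $\phi(v')-v'$ is not submodular. Apply Theorem~\ref{thm:nn}.
\end{proof}

\section{Core of a Sum of Local Games}\label{sec:core}

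For the core, the allocation is no longer prescribed. Two properties of the class govern the answer.

\begin{definition}[Rigid and repairable classes]
The class $\cC$ is \emph{rigid} if none of its games has more than one core allocation. It is \emph{repairable} if there are $v,v'\in\cC$ such that $v$ and $v+v'$ are balanced and $v'$ is not.
\end{definition}

In this section $\cD$ is the cone of all functions $x-v$ with $v\in\cC$ and $x$ rational and efficient. We write
\[
\ell_i(v)=v(\{i\}),\qquad M_i(v)=v(N)-v(N-i).
\]

\begin{lemma}[Structure of rigid classes]\label{lem:rigid}
If $\cC$ is not rigid, then $\cD$ has $a=b=1$. If $\cC$ is rigid, there is $c\in\{\ell,M\}$ such that every $v\in\cC$ has its core contained in $\{c(v)\}$.
\end{lemma}

\begin{proof}
A core is a rational polytope, so it suffices to consider its rational points. If all nonnegative members of $\cD$ are zero, or if $a\ge2$, every core allocation is tight on singletons and equals $\ell(v)$. If $b\ge2$, it is tight on the sets $N-i$ and equals $M(v)$. If $a=b=1$, write $G_X=x-v$. Then $x$ satisfies all nontrivial core inequalities strictly, so $\cC$ is not rigid.
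\end{proof}

\begin{theorem}[Core nonemptiness]\label{thm:core}
Deciding whether a $\Gamma$-game is balanced is coNP-complete if $\cC$ is repairable, and polynomial otherwise.
\end{theorem}

\begin{proof}
By Helly's theorem, an empty core is certified by at most $|N|$ core inequalities that are inconsistent with efficiency. So the problem is in coNP.

\emph{Case 1: $\cC$ is rigid.}
The map $c$ of Lemma~\ref{lem:rigid} is linear and commutes with copies. Hence the functions $c(v)-v$, taken over those $v\in\cC$ for which $c(v)$ is efficient, form a cone of slack functions. A game is balanced exactly when $c(v)$ is efficient and $c(v)-v\ge0$. If $c$ is efficient for $v$ and $v+v'$, it is efficient for $v'$. Thus this cone has a repair pair exactly when $\cC$ is repairable. An unbalanced game is not convex, so Theorem~\ref{thm:nn} gives both claims.

\emph{Case 2: $\cC$ is not rigid.}
If all games are balanced, the class is not repairable and the problem is trivial. Otherwise $\cD$ has an infeasible member. Adding a large multiple of $G_N$ makes it nonnegative, so $\cC$ is repairable. We prove hardness, using merged copies as Lemma~\ref{lem:merge} permits.

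Start with an infeasible member and add large multiples of $\chi_{ij}$, one pair of players at a time. The final function is nonnegative. Let $h$ be the last infeasible function in this sequence, and let $s,t$ be the next pair. There is a least $\kappa$ for which $h+\kappa\chi_{st}$ is feasible, and it is a positive rational. After scaling $h$, we have for all $\lambda,\kappa\ge0$
\begin{equation}\label{eq:threshold}
\lambda h+\kappa\chi_{st}\text{ is feasible}\iff\kappa\ge\lambda.
\end{equation}

Take $q_{yz}$ from the second part of Lemma~\ref{lem:cut} and put $Q=\sum_{yz\in E}q_{yz}$. For $T\subseteq N$, let $Q^*(T)=\min_{U\subseteq Y}Q(T\cup U)$. This is zero if $T$ contains both or neither of $s,t$. In the other two cases it equals $\alpha|E|-\delta\,\mc$ and $\alpha'|E|-\max(\delta',0)\,\mc$. So $Q^*$ differs from $\kappa(\mc)\chi_{st}$ by an additive slack function, where
\[
\kappa(r)=\tfrac12\big((\alpha+\alpha')|E|-(\delta+\max(\delta',0))\,r\big).
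\]
The function $\kappa$ is strictly decreasing, and it is nonnegative on $[0,|E|]$.

We claim that $\lambda h+Q$ is feasible exactly when $\lambda h+Q^*$ is. A vector for the latter works for the former if we give zero to $Y$. Conversely, let $\lambda h+Q+x\ge0$ with $x(N\cup Y)=0$. Define $x'$ on $N$ by moving $x(Y)/2$ to each of $s$ and $t$. We check $(\lambda h+Q^*+x')(T)\ge0$. If $T$ contains neither of $s,t$, use the inequality at $T$. If it contains both, use the one at $T\cup Y$. Otherwise the minimum defining $Q^*(T)$ is attained at some $U$ and also at $Y\setminus U$, and we average the two inequalities.

By~\eqref{eq:threshold}, the function $\kappa(r)h+Q$ is feasible exactly when $\mc\le r$.
\end{proof}

\begin{theorem}[Core membership]\label{thm:member}
Deciding whether a given rational vector lies in the core of a $\Gamma$-game is polynomial if all games in $\Gamma$ are convex, or if $\cC$ is rigid and not repairable. Otherwise it is coNP-complete.
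\end{theorem}

\begin{proof}
The problem is clearly in coNP. For convex games, minimize the submodular function $x-v$. In a rigid class, $x$ lies in the core exactly when $x=c(v)$ and $v$ is balanced, so membership and nonemptiness are equivalent. In the remaining case $\cD$ has a non-submodular member and $a=b=1$. A large multiple of $G_N$ and a nonzero additive slack function form a repair pair. Apply Theorem~\ref{thm:nn}.
\end{proof}

Rigidity and repairability refer to games with arbitrarily many players. They can nevertheless be recognized from $\Gamma$.

\begin{theorem}[Recognizing the classes]
Given a finite family $\Gamma$, one can decide whether $\cC$ is rigid and whether it is repairable.
\end{theorem}

\begin{proof}
The cone $\cD$ is generated by the additive function $(1,-1)$ and one slack function for each member of $\Gamma$. Let these generators have at most $k$ players. We use Owen's multilinear extension~\cite{Owen}. Let $g^A(p,q)$ be the expectation of $g(T)$ when players join $T$ independently, with probability $p$ inside $A$ and $q$ outside. Put
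\[
\bar g(p)=g^A(p,p)=\sum_Tg(T)\,p^{|T|}(1-p)^{|N\setminus T|}.
\]
Copies have the same polynomial. So the polynomials $\bar g$ with $g\in\cD$ are the nonnegative combinations of finitely many known polynomials of degree at most $k$.

If $g\ge0$ is nonzero, then $\bar g>0$ on $(0,1)$. Its orders of vanishing at $0$ and $1$ are the least size and co-size of a positive set. Conversely, let $\bar g>0$ on $(0,1)$. Bernstein's theorem~\cite{PR} says that a polynomial positive on $[0,1]$ is, for all large $d$, a nonnegative combination of the polynomials $p^j(1-p)^{d-j}$. Dividing out the roots at $0$ and $1$ gives the same conclusion for $\bar g$. The average of all copies of $g$ on $d$ players is symmetric and has polynomial $\bar g$, so it is nonnegative.

Thus $a,b$ are defined exactly when some $\bar g$ is positive on $(0,1)$, and they are the least orders of vanishing among such polynomials. Tarski's decision procedure~\cite{Tar} determines them. Real and rational coefficients give the same answer: prescribed roots at $0$ and $1$ cut out a rational polyhedral cone, and positivity of the quotient on $[0,1]$ is an open condition within it. This decides rigidity.

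If $a,b$ are undefined, all balanced games are additive and $\cC$ is not repairable. If $a=b=1$, it is repairable exactly when some member of $\Gamma$ is unbalanced. Now let $\max(a,b)\ge2$. Then $\cC$ is repairable exactly when some $h\in\cD$ vanishes on the peripheral sets and has a negative value $h(A)$. Indeed, the difference of the core slack functions of $v+v'$ and $v$ is such an $h$. Conversely, such an $h$ is infeasible, since it vanishes on all singletons or on all their complements, and $LG_N+h\ge0$ for large $L$.

We may assume that $h$ has $2k$ players. Take disjoint sets $A_0,B_0$ of size $k$. Replace each term of $h$ by the average of its copies that send the arguments in $A$ into $A_0$ and the others into $B_0$. The result $h_0$ satisfies $h_0^{A_0}=h^A$, so $h_0(A_0)=h^A(1,0)<0$. This polynomial has no monomials of degree below $a$. Since $h_0$ is symmetric within $A_0$ and within $B_0$, its unanimity coefficients vanish on sets of size below $a$, and so do its values. Complementation gives the same for co-size below $b$. The existence of $h_0$ is a finite linear feasibility problem.
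\end{proof}

\section{Total Balancedness}\label{sec:tb}

Repairability is not the right criterion for total balancedness. An induced subgraph game with signed weights is totally balanced exactly when every pair has nonnegative total weight, although negative edges can be repaired. Moreover, a reduction must now control all subgames at once.

In this section we replace every game $v$ by $v-\ell(v)$, so that singletons have worth zero. This does not affect total balancedness. Let $\cT$ be the cone of totally balanced $\Gamma$-games. Its members are nonnegative and monotone.

\begin{definition}[Test]
A \emph{test} $\omega=(S,\pi)$ consists of a finite set $S$ of players and weights $\pi_T\ge0$, $T\subseteq S$, such that $\sum_{T\ni i}\pi_T$ has the same value $p$ for all $i\in S$. Its value on a game is
\[
\omega(v)=p\,v(S)-\sum_T\pi_Tv(T).
\]
Players in $S$ are \emph{present} and all others are \emph{absent}. The \emph{support} consists of the sets of positive weight. A set \emph{splits} $R$ if it contains some but not all of $R$. Two present players are \emph{clones} if no set of the support splits them.
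\end{definition}

By the Bondareva--Shapley theorem~\cite{Bon,Sh67}, $v$ is totally balanced exactly when $\omega(v)\ge0$ for all tests. Restricting a test to the players of $v$ does not change $\omega(v)$. Also,
\begin{equation}\label{eq:test}
\omega(v)=\sum_T\pi_T\big(x(T)-v(T)\big)\qquad\text{whenever }x(S)=v(S).
\end{equation}

\begin{lemma}[Large weights]\label{lem:penalty}
Let $P$ and $Q$ be games given as lists of terms, with $P$ totally balanced. In polynomial time one can compute $L_0$ such that the following holds for $L\ge L_0$. The game $LP+Q$ is totally balanced exactly when $\omega(Q)\ge0$ for all tests with $\omega(P)=0$. In that case, $\omega(LP+Q)=0$ exactly when $\omega(P)=\omega(Q)=0$.
\end{lemma}

\begin{proof}
Let the games have $n$ players in total. For fixed $S$, the tests form a polyhedral cone. By Cramer's rule it is generated by \emph{basic} tests, which have at most $n$ nonzero weights, all of them integers bounded by $n!$. A positive value of a basic test on $P$ is at least the reciprocal of a common denominator of $P$. So we can compute $L_0$ with $L_0\omega(P)>|\omega(Q)|$ for all basic tests with $\omega(P)>0$. Both claims follow by decomposing a test into basic ones.
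\end{proof}

Put $g_v=M(v)-v$. This map is linear and commutes with copies. From now on $a,b,m$ denote the constants of the next lemma.

\begin{lemma}[Symmetric totally balanced games]\label{lem:V}
Suppose that $\cT$ has a nonzero member. There are integers $a\ge2$, $b\ge0$, $m\ge2(a+b)$ and symmetric games $V_X\in\cT$ on all sets with $|X|\ge m$, determined by $|X|$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Every $v\in\cT$ vanishes on sets of size below $a$, and $V_X$ is positive on the $a$-subsets of $X$.
\item $\omega(V_X)>0$ exactly when $|S\cap X|\ge a$ and some set $T$ of the support splits $S\cap X$ and has $|X\setminus T|>b$.
\item Let $b\ge1$. For every $v\in\cT$, the function $g_v$ is nonnegative and vanishes on sets of co-size at most $b$. If at most $b$ players of $v$ are absent, then $\omega(v)=\sum_T\pi_Tg_v(T)$. Finally, $g_{V_X}(T)>0$ exactly when $T\cap X\ne\emptyset$ and $|X\setminus T|>b$.
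\end{enumerate}
\end{lemma}

\begin{proof}
Define
\[
\theta_v(S)=\sum_{i\in S}\big(v(S)-v(S-i)\big)-v(S).
\]
This map is linear and commutes with copies. It is nonnegative on $\cT$, since a core allocation of the subgame on $S$ gives player $i$ at most $v(S)-v(S-i)$. By induction, $\theta_v$ vanishes on all sets below a given size exactly when $v$ does. In particular, $v\mapsto\theta_v$ is injective.

Apply Lemma~\ref{lem:sym} to $\{\theta_v:v\in\cT\}$ and define $V_X$ by $\theta_{V_X}=G_X$. Here $a\ge2$, since $\theta_v$ vanishes on singletons and on $\emptyset$.

Suppose that a symmetric game has worth $j\rho(j)$ on sets of size $j\ge1$. Then $\theta$ equals $j(j-1)(\rho(j)-\rho(j-1))$ on sets of size $j\ge2$. So for $V_X$, the function $\rho$ increases strictly from $a-1$ to $|X|-b$ and is constant before and after. This completes (i). Equation~\eqref{eq:test}, with equal division among $S\cap X$, gives (ii).

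Let $b\ge1$ and let $v\in\cT$ have player set $N$. Then $\theta_v(N)=0$, so $M(v)$ is efficient. It bounds every core allocation from above and hence is the core allocation. Thus $g_v\ge0$. Sum $v$ over all permutations of $N$. For the resulting symmetric game, $M$ is equal division and $\rho$ is constant on sizes at least $|N|-b$. So the permuted functions $g_v$ sum to zero on sets of co-size at most $b$, and each of them vanishes there. The formula for $\omega(v)$ is~\eqref{eq:test} with $x=M(v)$. The last claim follows from the shape of $\rho$.
\end{proof}

\begin{definition}[Local conditions]
Suppose that $\cT$ has a nonzero member. A game $v$ satisfies the \emph{local conditions} if
\begin{enumerate}[label=(L\arabic*)]
\item $v(T)=0$ for $|T|<a$, and $v(T)\ge0$ for $|T|=a$;
\item in case $b\ge1$, the function $g_v$ is zero on sets of co-size at most $b$, and nonnegative on sets of size or co-size below $m$.
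\end{enumerate}
\end{definition}

These conditions hold on $\cT$, survive the addition of null players, and can be checked in polynomial time.

\begin{theorem}[Total balancedness]\label{thm:tb}
Total balancedness of $\Gamma$-games is decidable in polynomial time if all totally balanced $\Gamma$-games are additive, or if every $\Gamma$-game satisfying the local conditions is totally balanced. Otherwise it is coNP-complete.
\end{theorem}

\begin{proof}
The polynomial cases are immediate, and basic tests place the problem in coNP. Let $H\in\cC$ satisfy the local conditions without being totally balanced. Assume that its player set $N$ has at least $m$ members. In Steps~1 and~2 we turn $H$ into a game that fixes how a test behaves on $N$. In Steps~3 and~4 we use the fixed players to encode vertex cover.

\medskip\noindent\emph{Step 1: A game on the boundary.}
We claim that $\omega(V_N)=0$ implies $\omega(H)=0$. Assume $S\subseteq N$. If $|S|<a$, use (L1). If no set of the support splits $S$, every game has value zero. Otherwise Lemma~\ref{lem:V}(ii) shows that $b\ge1$ and that $S$ and all nonempty sets of the support have co-size at most $b$. Then (L2) and~\eqref{eq:test} give the claim.

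By Lemma~\ref{lem:penalty}, there is a least $\tau$ for which
\[
w_0=H+\tau V_N
\]
is totally balanced, and it is a positive rational. The game $w_0$ is positive on all $a$-subsets of $N$. For any game $w$, put
\[
\Omega(w)=\{\omega:\ \omega(w)=0,\ \omega(V_N)=1\}.
\]
Minimality of $\tau$ gives $\Omega(w_0)\ne\emptyset$.

Suppose that $b\ge1$ and that some $A\subseteq N$ satisfies
\begin{equation}\label{eq:A}
g_{w_0}(A)=0<g_{V_N}(A).
\end{equation}
Then $g_H(A)<0$, so $A$ and $B=N\setminus A$ have at least $m$ members by (L2). The functions $g_{V_X}$ satisfy~\eqref{eq:G} with the unequal parameters $1$ and $b+1$. By Lemma~\ref{lem:pin}, we can add a member of $\cT$ to $w_0$ to obtain a game $w_1$ for which $A$ is the only subset of $N$ with $g_{w_1}=0<g_{V_N}$. The test with $S=N$ and equal weights on $A$ and on the sets $N-i$, $i\in A$, lies in $\Omega(w_1)$ after scaling.

If $b=0$ or no such $A$ exists, put $w_1=w_0$. In either case $\emptyset\ne\Omega(w_1)\subseteq\Omega(w_0)$.

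\medskip\noindent\emph{Step 2: Fixing the type of a test.}
A \emph{frame} is a game $w\in\cT$ on a superset of $N$ such that $\emptyset\ne\Omega(w)\subseteq\Omega(w_1)$ and $w-\varepsilon V_N\in\cC$ for some rational $\varepsilon>0$. The game $w_1$ is a frame. For a frame $w$ and $P,Q\in\cT$, let
\[
\val(P,Q)=\min\{\omega(Q):\ \omega\in\Omega(w),\ \omega(P)=0\},
\]
provided that such tests exist. This is the least value of finitely many rational linear programs, each bounded below by zero. So it is attained and rational. We call the summands of $P$ \emph{constraints}.

For rational $\kappa$ and large $L$, the game
\[
J=L(w+P)+Q-\kappa V_N=L(w-\varepsilon V_N)+LP+Q+(L\varepsilon-\kappa)V_N
\]
belongs to $\cC$. By Lemma~\ref{lem:penalty}, a suitable $L$ is computable in polynomial time, and $J$ is totally balanced exactly when $\val(P,Q)\ge\kappa$. It therefore suffices to prove that this inequality is coNP-hard for one fixed frame. The same lemma shows that, for $\kappa=\val(P,Q)$, the game $J$ is again a frame and $\Omega(J)$ is the set of minimizers.

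The \emph{type} of a test is the set $S\cap N$ together with its partition into classes of clones. There are finitely many types. Choose a frame $w$ for which the set of types occurring in $\Omega(w)$ is minimal under inclusion. Since the minimizers for any $P,Q$ again come from a frame, every one of these types occurs among them.

Among these types, fix one whose set $S_0=S\cap N$ is minimal under inclusion. Let $\Omega_0$ be the set of tests of this type in $\Omega(w)$. We have shown that
\begin{equation}\label{eq:val}
\val(P,Q)=\min\{\omega(Q):\ \omega\in\Omega_0,\ \omega(P)=0\}.
\end{equation}
New players will be chosen outside the player set of $w$. Before extending a test to them, we restrict it to the players of $w$.

\medskip\noindent\emph{Step 3: The case $|N\setminus S_0|<b$.}
Apply Lemma~\ref{lem:V}(iii) to a test in $\Omega_0$ and the games $w_0$, $w_1$ and $V_N$. It shows that~\eqref{eq:A} has a solution, so the set $A$ of Step~1 is defined. It also shows that each set $T$ of the support is of one of three kinds: $T\cap N=A$, or $|N\setminus T|\le b$, or $T\cap N=\emptyset$. Call the first kind \emph{main} and the second \emph{large}. The main sets have total weight $\gamma=1/g_{V_N}(A)$, and $A\subseteq S_0$. Fix $j\in S_0\cap B$. All sets of the support that contain $j$ are large.

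Fix $B'\subseteq B$ of size $b-1$ and put
\[
P=\sum_{yz\in E}V_{A\cup B'\cup\{y,z\}},\qquad Q=\sum_{y\in Y}V_{B+y},\qquad\beta=g_{V_{B+y}}(\{y\})>0.
\]
We claim that $\val(P,Q)=\beta\gamma\,\vc$, which proves hardness.

For the upper bound, take a vertex cover $C$ and a test in $\Omega_0$. Make all of $Y$ present, and let $S'$ be the new set of present players. Add $C$ to the main sets and $Y$ to the large sets. Each $y\in Y$ now lies in sets of total weight $p_y\ge p$, by comparison with $j$. Add the set $S'-y$ with weight $p_y-p$ for each $y$. All present players then have total weight $p+\sum_y(p_y-p)$. Values of games on the old players are unchanged, so this is a test in $\Omega_0$.

We evaluate it by Lemma~\ref{lem:V}(iii). For each term $V_X$ of $P$, every set of the support either misses $X$ or omits at most $b$ of its players. So $\omega(P)=0$. Only the main sets contribute to $Q$, and they give $\beta\gamma|C|$.

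For the lower bound, let $\omega\in\Omega_0$ and $\omega(P)=0$. Suppose that a main set $T$ contains neither end of an edge $yz$. Put $X=A\cup B'\cup\{y,z\}$. Then $T\cap X=A$ omits $b+1$ players of $X$, so Lemma~\ref{lem:V}(ii) forces $S\cap X=A$. Take $i\in A$. As $T$ contains $i$ but not $j$, some set $T'$ of the support contains $j$ but not $i$. This set is large, so it meets $A$. It therefore splits $S\cap X$ and omits more than $b$ players of $X$, contradicting $\omega(V_X)=0$.

Thus every main set contains a vertex cover. At most $b$ players of $B+y$ are absent, so Lemma~\ref{lem:V}(iii) gives $\omega(Q)\ge\beta\gamma\,\vc$.

\medskip\noindent\emph{Step 4: The case $|N\setminus S_0|\ge b$.}
Since $\omega(V_N)=1$ on $\Omega_0$, the players of $S_0$ are not all clones and $|S_0|\ge a$. In fact $|S_0|>a$, because on the subsets of an $a$-set, $w_0$ is a positive multiple of $V_N$. We build three kinds of constraints.

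\emph{Absent players.}
Take a set $Z$ of $|N|$ new players. Impose $V_{Z\cup(N\setminus S_0)\cup R}$ for all $R\subseteq S_0$ of size $a-1$. These constraints vanish if all of $Z$ is absent. By Lemma~\ref{lem:V}(ii), a present member of $Z$ would be a clone of every player of $S_0$, which is impossible. So they force $Z$ to be absent.

By placing $|N|-a$ arguments of $V_N$ in $Z$ and scaling, we can now use $u_R$ for any $a$-set $R$ disjoint from $Z$. As a constraint it says that if all players of $R$ are present, then they are clones.

\emph{Clones.}
Call $c\in S_0$ \emph{ordinary} if the players of $S_0-c$ are not all clones. For such $c$ and a new player $y$, impose the copy of $w$ in which $y$ replaces $c$ and new players replace those outside $N$. This constraint vanishes if each new player imitates the player it replaces. It also forces $y$ to be present. Otherwise, renaming the players back gives a test that vanishes on $w$ and whose present players in $N$ are $S_0-c$. By Lemma~\ref{lem:V}(ii) this test is positive on $V_N$. After scaling, it contradicts the minimality of $S_0$.

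Force a set $K$ of $|N|$ new players to be present in this way, and impose $u_R$ for all $a$-subsets of $K+c$. Then $K$ consists of clones of $c$.

As $|S_0|\ge3$, at most one of its players is not ordinary. Choose $s,t\in S_0$ that are not clones, with $s$ ordinary, and let $K$ be a forced set of clones of $s$.

\emph{Variables.}
Fix $K'\subseteq K$ of size $a-1$. The constraint $u_{K'+y}$ makes a new player $y$ either absent or a clone of $s$. We call $y$ a \emph{left variable}, with value $0$ or $1$ respectively. When $a=2$, the constraint $u_{\{t,z\}}$ likewise gives a \emph{right variable} $z$, which is absent or a clone of $t$.

Let $P$ be the sum of all constraints used. Every test in $\Omega_0$ extends to a test with $\omega(P)=0$ and any prescribed values of the variables.

Suppose that the present players of a game $v$ are a set $U$ of clones of $s$ and a set $U'$ of clones of $t$. Then
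\[
\omega(v)=\sigma\,\Phi_v(U,U'),\qquad\Phi_v(U,U')=v(U\cup U')-v(U)-v(U'),
\]
where $\sigma>0$ is the total weight of the sets that contain $s$ but not $t$. Applying~\eqref{eq:val} to $Q=u_{K'+t}$ shows that $\sigma$ has a positive rational minimum $\sigma^*$ on $\Omega_0$. Hence for every $Q\in\cT$ whose present players are forced to be clones of $s$ or $t$,
\begin{equation}\label{eq:Phi}
\val(P,Q)=\sigma^*\min\Phi_Q,
\end{equation}
where the minimum is over the values of the variables.

Next, $w_0$ is not convex. Suppose that it is. Restrict a test in $\Omega_0$ to $N$ and take a set $T$ of its support that splits $S_0$. Use~\eqref{eq:test} with a marginal vector of the subgame on $S_0$ in which the players of $T$ come last. It gives $\Phi_{w_0}(T,S_0\setminus T)=0$. But $\Phi$ is monotone in both arguments for a convex game, and any $a$-set $R\subseteq S_0$ split by $T$ has $\Phi_{w_0}(R\cap T,R\setminus T)=w_0(R)>0$. This is a contradiction.

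So there are $R,i,j$ with
\[
w_0(R+i+j)-w_0(R+i)-w_0(R+j)+w_0(R)=-\delta<0.
\]
Let $d_{yz}$ be a copy of $w_0/\delta$ that sends $i$ to $y$, $j$ to $z$, $R$ into $K$, and the rest into $Z$. Here $y$ is a left variable, and $z$ is a right variable or the player $t$, which has value $1$. Then
\[
\Phi_{d_{yz}}=z(\alpha-y),\qquad\alpha=\big(w_0(R+j)-w_0(R)\big)/\delta\ge0.
\]

Suppose that $a\ge3$. Make the vertices left variables, fix $K''\subseteq K$ of size $a-3$, and put
\[
Q=\sum_{y\in Y}d_{yt}+\sum_{yy'\in E}u_{K''\cup\{t,y,y'\}}.
\]
Then $\Phi_Q=\alpha|Y|-\sum_yy+\sum_{yy'\in E}yy'$. Its minimum is attained at a largest independent set and equals $(\alpha-1)|Y|+\vc$. Hardness follows from~\eqref{eq:Phi}.

Suppose that $a=2$. We need a term whose function $\Phi$ is a constant minus $z$, for a right variable $z$. If $t$ is ordinary, force clones of $t$ and repeat the construction of $d_{yt}$ with the roles of $s$ and $t$ exchanged. Otherwise $S_0-t$ consists of clones of $s$, and $\omega(w_0)=0$ means $w_0(S_0)=w_0(S_0-t)$. Take the copy of $w_0$ that sends $t$ to $z$, sends $s$ to $t$, and fixes the other players. Its function $\Phi$ is
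\[
w_0(S_0-t)-w_0(S_0-s-t)-z\,w_0(\{s,t\}).
\]
Since $w_0(\{s,t\})>0$, scaling gives the required term.

Adding $\alpha$ times this term to $d_{yz}$ yields a constant minus $yz$, while $u_{\{y,z\}}$ yields $yz$. Give each vertex $i$ a left variable $y_i$ and a right variable $z_i$, and orient the edges arbitrarily. Up to a known constant, we can realize
\[
\Phi_Q=\sum_{ij\in E}y_iz_j-\sum_{i\in Y}y_iz_i.
\]
Setting $y_i=z_i=0$ whenever $y_iz_i=0$ does not increase this expression. As before, its minimum is $\vc-|Y|$. Equation~\eqref{eq:Phi} completes the proof.
\end{proof}

For example, $\Gamma=\{u_{\{1,2\}},-u_{\{1,2,3\}}\}$ has $a=2$ and $b=0$. Its second member satisfies the local conditions and is not totally balanced. Thus total balancedness is coNP-complete for $3$-additive games, whereas their convexity can be tested in polynomial time~\cite{BM}.

\section{Core of Generalized Trust Games}\label{sec:trust}

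We return to the external operators discussed in~\cite{RK}. Let $W\subseteq\mathbb Q$ be the set of permitted edge weights. An \emph{operator} is a rational-valued function $F$ on finite multisets from $W$, with $F(\emptyset)=0$.

\begin{definition}[Star game]
For a multiset $R=\{r_1,\dots,r_d\}$, the game $f_R$ has a center $0$ and evaluators $1,\dots,d$. It vanishes on coalitions without the center. For $0\in T$,
\[
f_R(T)=\sum_{i\in T-0}r_i+F(\{r_i:i\notin T\}).
\]
The family of all these games is $\Gamma_F$.
\end{definition}

The trust game has $F=\min$ and one star for each vertex. A general $\Gamma_F$-game is a weighted sum of such network games on the same players, as when agents evaluate each other in several contexts. The hardness statements below concern these sums.

Put $\psi(R)=\sum_{r\in R}r-F(R)$. Let $\ord(R)$ be the least size of a submultiset of $R$ on which $\psi$ is nonzero, and let
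\[
k_F=\min\{|R|:\ \psi(R)>0,\ \ord(R)=|R|\}.
\]
Both minima are $\infty$ when taken over the empty set.

\begin{theorem}[Classification of external operators]\label{thm:trust}
Core nonemptiness for $\Gamma_F$-games is coNP-complete if some multiset $R$ has $\psi(R)<0$ and $\ord(R)\ge k_F$. Otherwise it is polynomial, and a game is balanced exactly when every star $f_R$ that occurs with positive weight has $\ord(R)\ge k_F$.
\end{theorem}

\begin{proof}
Give the whole worth of each star to its center. The slack function of $f_R$ is then $\psi(\{r_i:i\notin T\})$ if $0\in T$, and zero otherwise.

Let $R$ be as in the statement, so that $k_F$ is finite. The game $f_R$ is unbalanced, since its center alone earns more than the grand coalition and its other singletons earn zero. Its slack function vanishes on $\emptyset$ and on sets of co-size below $k_F$. Take a multiset $R'$ that attains $k_F$. The slack function of $f_{R'}$ is positive on $\{0\}$ and zero elsewhere. So the sum $v$ of all copies of $f_{R'}$ on the players of $f_R$ is balanced, with positive slack on all nonempty sets of co-size at least $k_F$. Hence $Lv+f_R$ is balanced for large $L$, and Theorem~\ref{thm:core} applies.

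Now suppose that there is no such $R$. Let $k$ be the least value of $\ord$ among the stars of a given game. If $k\ge k_F$, then $\psi\ge0$ on all their submultisets, and our allocation is in the core.

If $k<k_F$, then $\psi$ is zero on their submultisets of size below $k$. On those of size $k$ it is nonpositive, and at least once negative. The slacks of all coalitions of co-size $k$ therefore have a negative sum. This sum is the same for every efficient vector, so the core is empty.
\end{proof}

For instance, keep $F=\min$ and allow distrust by taking $W=\{-1,1\}$. Then $\psi$ vanishes on singletons, $\psi(\{1,1\})=1$ and $\psi(\{-1,-1\})=-1$. Nonemptiness is coNP-complete, although the vector of incoming weights is still the only candidate for the core.

We finally vary the relative weight of the internal and external terms.

\begin{corollary}[Weight of the external term]
Let $W=[0,1]\cap\mathbb Q$ and $F=\lambda F_0$, where $\lambda\ge0$ is rational and $F_0$ is an operator with $\min R\le F_0(R)\le\max R$ for all nonempty $R$. For $\Gamma_F$-games the following holds.
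\begin{enumerate}[label=(\roman*)]
\item If $\lambda=0$, all games are convex and core membership is polynomial.
\item If $0<\lambda<1$, all cores are nonempty and core membership is coNP-complete.
\item If $\lambda=1$, all cores are singletons and core membership is polynomial.
\item If $\lambda>1$, only the zero game is balanced.
\end{enumerate}
\end{corollary}

\begin{proof}
For $\lambda\le1$ we have $\psi\ge0$, so all games are balanced. For $\lambda=0$ they are induced subgraph games with nonnegative weights.

Let $0<\lambda<1$. The core of $f_{\{1\}}$ is a nondegenerate segment. The game $f_{\{1,1\}}$ is not convex, since an evaluator adds $1$ when joining the center first and $1-\lambda$ when joining second. Theorem~\ref{thm:member} gives (ii).

For $\lambda\ge1$ we use the counting argument of~\cite{RK}. The slacks of the coalitions $N-i$ sum to $1-\lambda$ times the total weight of all edges. For $\lambda=1$, a core allocation is therefore tight on all these coalitions, which determines it. For $\lambda>1$, balancedness forces all weights to vanish.
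\end{proof}

\section{Conclusion and future directions}\label{sec:conclusion}

For every family of local games given by rational tables, each of the four stability problems is polynomial or coNP-complete. Core nonemptiness becomes hard as soon as one empty core can be repaired. Core membership can avoid hardness only through convexity or rigidity. Among the weightings in the last corollary, the trust game's equal weighting is the only one that has a nonzero external term, guarantees a nonempty core and avoids hardness of membership.

\paragraph{Future Research Directions}
Our reductions let a player belong to many local games. A first question is what happens under structural restrictions, such as a single trust network in which each player is the center of one star. A second is whether the criterion of Theorem~\ref{thm:tb} is decidable for finite families, as the criteria for the core are. A third is whether a similar classification holds for approximating the least core.

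\end{document}
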